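# The Price of Reusing State-Independent Skills

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning Skills via Bootstrapping (LSB) solves a Markov Decision Process (MDP) by training one skill for each class of a state-space partition. Its authors noticed that many learned skills are alike and proposed merging them. We determine how far merging can go when the partition is kept and each skill is a state-independent distribution over a fixed set of $k+1$ actions. Let $H=1/(1-\gamma)\ge2$ be the horizon. In the worst case over MDPs and partitions, the best reduction to $N$ distinct skills multiplies the sup-norm loss by
$$(1+o(1))\Big(1+\tfrac x2+\sqrt{x+\tfrac{x^2}4}\Big),\qquad x=\kappa_kHN^{-2/k},$$
as $N\to\infty$, where $\kappa_k$ is a sphere-covering constant. Keeping the loss within a constant factor therefore takes $\Theta(H^{k/2})$ skills. If the merged policy only has to work from one start distribution, the duration of the skills matters. When the expected discounted time in any class is at most $\tau\in[2,H]$, $\Theta((H\tau)^{k/4})$ skills are necessary and sufficient to stay within a large enough constant times the original sup-norm loss.

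## 1 Introduction

A complicated policy can often be assembled from simple pieces. LSB (Mankowitz, Mann and Mannor, 2015) does this by splitting the state-space into $m$ classes and learning a *skill*, a simple kind of option (Sutton et al., 1999), in each class. Theorem 1 of that paper bounds the sup-norm loss of the assembled policy. In its Puddle World and Mountain Car experiments, a skill is a distribution over actions that ignores the state. Such skills may have to randomize, because the states of one class can call for different actions (Singh et al., 1994).

*Skill reuse:* LSB stores as many skills as there are classes, and a grid has exponentially many classes in the dimension. Section 6.2 of the LSB paper suggests a remedy. The 16 skills learned in Puddle World point in only a few directions, and the authors argue that five would do. Their follow-up work reuses skills by adapting the partition (Mankowitz et al., 2016). Neither paper bounds the number of distinct skills that must be kept. We ask for this number, given that the merged policy should be almost as good as the original.

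Earlier results approach the question from three sides. (1) Saldi et al. (2013) quantize a $k$-dimensional action space to $N$ levels. Applied to action distributions, their theorem gives an additive loss $O(H^2N^{-1/k})$, so it needs on the order of $H^{2k}$ skills for a constant loss. (2) Bose et al. (2024) round bounded-memory strategies, with a precision that depends on the size of the game. (3) Foster et al. (2024) compare two given policies through the Hellinger distance and obtain variance-dependent bounds for imitation learning. This is the closest technique to ours. None of these works gives a lower bound, in terms of the horizon, against a skill library that is optimized for the MDP.

**Contributions:** For state-independent skills on a fixed partition, we prove the following. **(1)** Theorem 1 gives the asymptotically exact worst-case factor by which reuse increases the sup-norm loss. **(2)** Theorem 2 gives the factor for one start distribution, up to constants that depend on the number of actions. For skills of bounded duration, the exponent of $H$ in the required number of skills is halved. **(3)** Both upper bounds use a fixed library and need no model of the MDP. Both lower bounds hold even if the $N$ skills and their assignment to classes are chosen with full knowledge of the MDP.

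## 2 Background

Let $M=\langle S,A,P,R,\gamma\rangle$ be an MDP with a Borel state-space, $|A|=k+1\ge2$ actions, rewards in $[0,1]$ and discount $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. The MDP may have an absorbing terminal state at which all actions are equivalent. We take all policies to agree there.

The *loss* of a policy $\pi$ is $L^\pi=V^*-V^\pi$. The *gap* of an action is $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$. The performance difference identity (Kakade and Langford, 2002) states that
$$L^\pi(s)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t\Delta(s_t,a_t)\,\Big|\,s_0=s\Big].\tag{1}$$
It also holds for history-dependent policies. We write $L^\pi(\nu)$ for the average of $L^\pi$ under a start distribution $\nu$.

## 3 Skill Reuse

Let $\mathcal P=\{\mathcal P_1,\dots,\mathcal P_m\}$ be a measurable partition of the non-terminal states, and let $\mathcal D$ be the set of distributions over $A$.

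**Definition 1.** A **skill** is an element of $\mathcal D$. A **skill set** $\Sigma=(p_1,\dots,p_m)$ defines the policy that draws a fresh action from $p_i$ whenever the state is in $\mathcal P_i$. Its loss is $L^\Sigma$, and $\#\Sigma$ is the number of distinct skills in it.

The partition must be held fixed for the question to make sense. If it could be redrawn freely, the $k+1$ deterministic skills would represent an optimal policy, with all the complexity moved into the partition.

**Definition 2.** The pair $(M,\mathcal P)$ has **residence time** at most $\tau$ if
$$\mathbb E^\Sigma\Big[\sum_{t\ge0}\gamma^t\,\mathbb I\{s_t\in\mathcal P_i\}\,\Big|\,s_0=s\Big]\le\tau$$
for every skill set $\Sigma$, class $i$ and state $s$.

Every pair has residence time at most $H$.

**Definition 3.** The **uniform price** $\Pi_{\rm unif}(N,H,\tau)$ is the least $C$ such that
$$\inf_{\#\Sigma'\le N}\|L^{\Sigma'}\|_\infty\le C\,\|L^\Sigma\|_\infty$$
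for all $(M,\mathcal P,\Sigma)$ with $k+1$ actions, horizon $H$, residence time at most $\tau$ and any finite number of classes. The **fixed-start price** $\Pi_{\rm start}(N,H,\tau)$ is the least $C$ such that
$$\inf_{\#\Sigma'\le N}L^{\Sigma'}(\nu)\le C\,\|L^\Sigma\|_\infty$$
for all these instances and all $\nu$.

Both prices are at least $1$. To see this, take one class of one-step episodes with a state for each action $a$, in which only $a$ has a gap, equal to $1$. Let $\nu$ be uniform. Every skill has average loss $1/(k+1)$, which is the sup-norm loss of the uniform skill.

The prices compare with the loss that $\Sigma$ actually attains, so they do not depend on how tight the guarantee for LSB is. Every $\Sigma$ is also a possible output of LSB, with skill learning error at most $\|L^\Sigma\|_\infty$. Indeed, initialize LSB at $\Sigma$. Its local problem for class $i$ pays $V^\Sigma$ on exit from $\mathcal P_i$. In that problem $p_i$ has value $V^\Sigma$ and no policy has value above $V^*$, so the learner may return $p_i$ again.

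## 4 The Skill Rounding Algorithm

Algorithm 1 is run on a finished skill set. It uses the grid $G_n=\{(j/n)^4:0\le j\le n\}$.

> **Algorithm 1: Skill Rounding**
>
> **Require:** $\Sigma=(p_1,\dots,p_m)$ and an integer $n\ge30k(k+1)$.
>
> For each class $i$, independently:
> 1. Let $a^\circ$ be a most likely action of $p_i$.
> 2. For each $a\ne a^\circ$ with $p_i(a)<n^{-4}$, set $q_i(a)=0$.
> 3. For every other $a\ne a^\circ$, draw $q_i(a)$ from the two points of $G_n$ that bracket $p_i(a)$, with mean $p_i(a)$.
> 4. Give the remaining probability to $a^\circ$.
>
> **Return** $\Sigma'=(q_1,\dots,q_m)$.

The output has at most $(k+1)(n+1)^k$ distinct skills, whatever $m$ is. The grid is finer near zero because a rarely used action may have a very large gap, so its probability must not grow by a large factor. Independence across classes is used for the fixed-start bound. It means that two classes with the same skill may be rounded differently.

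## 5 Analysis of Skill Reuse

The map $p\mapsto\sqrt p$ sends $\mathcal D$ onto the nonnegative part of the unit sphere in $\mathbb R^{k+1}$. Let $v_k$ be the $k$-dimensional volume of this part. Let $\theta_k$ be the limit of $N^{1/k}$ times the least radius with which $N$ Euclidean balls cover $[0,1]^k$. Define
$$\kappa_k=2\theta_k^2v_k^{2/k},\qquad \Psi(x)=1+\frac x2+\sqrt{x+\frac{x^2}4}.$$

**Theorem 1.** *Fix $k\ge1$. For state-independent skills, as $N\to\infty$,*
$$\Pi_{\rm unif}(N,H,\tau)=(1+o(1))\,\Psi\big(\kappa_kHN^{-2/k}\big),$$
*uniformly over $H\ge2$ and $\tau\ge1$. The lower bound holds for deterministic MDPs.*

The proof, given in Appendix A.2, has three steps. (1) A potential function bounds the effect of replacing one skill by another (Lemma 2). (2) An MDP that bets on the agent's actions attains this bound, up to the largest ratio of action probabilities (Lemma 3). (3) Choosing the library then becomes a problem of covering the sphere.

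The price is nonincreasing in $N$, and $\Psi(x)=C$ exactly when $x=(C-1)^2/C$. So for fixed $C>1$ and $H\to\infty$, the least number of skills that guarantees a factor $C$ is
$$(1+o(1))\Big(\frac{\kappa_k\,C\,H}{(C-1)^2}\Big)^{k/2}.\tag{2}$$

Residence time plays no role in Theorem 1, because the worst start state can encode which replacement skills were chosen. From a fixed start distribution, the environment has to infer them from the agent's actions, and this takes time.

**Theorem 2.** *For each $k\ge1$ there are $c_k,C_k>0$ such that, for state-independent skills and all $N\ge k+1$, $H\ge2$ and $\tau\ge2$,*
$$c_k\le\frac{\Pi_{\rm start}(N,H,\tau)}{1+H\min\{N^{-2/k},\ \tau N^{-4/k}\}}\le C_k.$$

Thus, for a fixed factor $C\ge2C_k$ and $2\le\tau\le H$, the least sufficient number of skills is $\Theta((H\tau)^{k/4})$.

The proof is in Appendix A.3. For the upper bound, we average over the randomness of Algorithm 1. The result is a history-dependent policy that plays the posterior mean of the current skill, and this mean moves slowly. For the lower bound, the environment runs a goodness-of-fit test in each class and bets on its outcome.

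Several ingredients are classical. The bets in Lemma 3 are the power-utility version of Kelly's (1956) bets. See Merton (1969) for power utility and Bleuler et al. (2020) for its link with Rényi divergence. Lemma 2 is similar in spirit to the stability of BMO martingales under a change of measure (Kazamaki, 1994). Lemma 4 is a Hellinger comparison of the kind used by Foster et al. (2024). The fourth power in Theorem 2 has the same origin as in mixture lower bounds for uniformity testing (Paninski, 2008). What we add is the matching upper and lower bounds on the price of reuse.

## 6 Examples

**Small action sets.** We have $\theta_1=1/2$, $\theta_2^2=2/\sqrt{27}$ (Kershner, 1939) and $v_1=v_2=\pi/2$. Hence $\kappa_1=\pi^2/8$ and $\kappa_2=2\pi/\sqrt{27}$. The worst-case numbers of skills for large $H$ are as follows.

| Actions | All start states, factor 2 | One start distribution, factor $2C_k$, $2\le\tau\le H$ |
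|---|---|---|
| 2 | $\sim\frac\pi2\sqrt H$ | $\Theta((H\tau)^{1/4})$ |
| 3 | $\sim\frac{4\pi}{\sqrt{27}}H$ | $\Theta((H\tau)^{1/2})$ |
| 4 | $\sim(2\kappa_3H)^{3/2}$ | $\Theta((H\tau)^{3/4})$ |

**State-dependent skills.** Some restriction on the skills is necessary. Consider two actions and softmax skills with features $\langle1,x\rangle$ and unbounded weights. For $i=1,\dots,N+1$, let class $i$ consist of two one-step episodes, at $x=2i$ and $x=2i+1$. Only the first action earns reward $1$ at even $x$, and only the second at odd $x$. Other rewards are $0$.

One steep skill per class makes the loss arbitrarily small. If classes $i<j$ share a skill, its action probabilities are monotone in $x$, so it loses at least $1/2$ at one of $2i$, $2i+1$ and $2j$. For this family the uniform price is infinite for every $N$.

## 7 Discussion

For state-independent skills, the number of distinct skills that LSB must keep can be made independent of the partition size, as its experiments suggested. If the loss is to be preserved up to a constant factor, this number cannot be made independent of the horizon. From a fixed start distribution it also grows with the residence time, so longer skills are harder to share.

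These are worst-case statements. The hard MDPs accumulate evidence about the agent's action frequencies, and a domain such as Puddle World may need far fewer skills. We have not determined the leading constant in Theorem 2, or the prices when the number of actions grows with $N$.

## A Appendix

### A.1 Preliminaries

For $p,q\in\mathcal D$, let $h(p,q)=\|\sqrt p-\sqrt q\|_2$ and $p\cdot f=\sum_ap(a)f(a)$. When the support of $q$ lies in that of $p$, and $\lambda>1$, define
$$\|v\|_p^2=\sum_a\frac{v(a)^2}{p(a)},\qquad F_\lambda(q,p)=\sum_ap(a)\Big(\frac{q(a)}{p(a)}\Big)^\lambda,$$
with sums over the support of $p$. We have $h^2(p,q)\le\|q-p\|_p^2$ and $h^2(p,q)\le\|q-p\|_1$.

In our constructions, the remaining length of an episode never depends on the actions. We specify a function $g(s,a)\in[0,1]$ with $\min_ag(s,a)=0$ and give reward $1-g$. The gap is then $\Delta=g$.

**Lemma 1.** *Let $q$ be any outcome of Algorithm 1 for a skill $p$, and let $\bar p=\mathbb Eq$. Then $q\in\mathcal D$, and there is $B=B(k)$ such that:*

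1. *$\|q-p\|_p^2\le B/n^2$ and $\|\bar p-p\|_1\le2k/n^4$.*
2. *For each $a$, either $q(a)=0$ in every outcome, or $\bar p(a)\ge p(a)$ and $p(a)/16\le q(a)\le16p(a)$ in every outcome.*
3. *If step 3 always rounds down, then $q\le(1+15k(k+1)/n)\,p$.*

*Proof.* Let $a\ne a^\circ$ and $(j/n)^4\le p(a)<((j+1)/n)^4$. If $j\ge1$, the endpoints have ratio at most $16$ and difference at most $15j^3/n^4\le15\sqrt{p(a)}/n$. If $j=0$, the change is $p(a)\le\sqrt{p(a)}/n^2$.

The change at $a^\circ$ is therefore at most $15k/n$. This is at most $p(a^\circ)/2$, because $p(a^\circ)\ge1/(k+1)$. The only bias comes from step 2, which moves mass at most $k/n^4$ to $a^\circ$. All claims follow, with $B=225(k+k^2(k+1))$. ∎

### A.2 Proof of Theorem 1

In the next two lemmas, $\lambda>1$, $\psi=\lambda/(\lambda-1)$ and $u(w)=\psi w^{1/\psi}$. Note that $1/\lambda+1/\psi=1$, that $u'\ge1$ on $(0,1]$, and that $u'\le1$ on $[1,\infty)$.

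**Lemma 2.** *Let $\Sigma=(p_i)$ and $\Sigma'=(q_i)$ satisfy $q_i\le\rho p_i$ and $\gamma F_\lambda(q_i,p_i)\le1$ for all $i$. Then $\|L^{\Sigma'}\|_\infty\le\rho\psi\|L^\Sigma\|_\infty$.*

*Proof.* Take any $\eta>\|L^\Sigma\|_\infty$ and put $w=L^\Sigma/\eta\in[0,1]$. Fix a state $s$ at which the two policies use $p$ and $q$. Let $f(a)=\mathbb E[w(s')\mid s,a]$ and $c(s)=p\cdot\Delta(s,\cdot)/\eta\ge0$. By (1), $w(s)=c(s)+\gamma\,p\cdot f$. Jensen's and Hölder's inequalities give
$$\begin{aligned}
\gamma\,\mathbb E^{\Sigma'}[u(w(s'))\mid s]
&\le\gamma\psi\sum_ap(a)\frac{q(a)}{p(a)}f(a)^{1/\psi}\\
&\le\big(\gamma F_\lambda(q,p)\big)^{1/\lambda}\,u(\gamma\,p\cdot f)\\
&\le u(w(s)-c(s))\ \le\ u(w(s))-c(s).
\end{aligned}$$
Summing along a trajectory of $\Sigma'$ yields $\mathbb E^{\Sigma'}\sum_t\gamma^tc(s_t)\le u(1)=\psi$. Since $q\cdot\Delta(s,\cdot)\le\rho\eta\,c(s)$, identity (1) gives $L^{\Sigma'}\le\rho\psi\eta$. Let $\eta$ decrease to $\|L^\Sigma\|_\infty$. ∎

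**Lemma 3.** *Let $p\in\mathcal D$, $0<\eta\le\min_ap(a)$ and $T\ge1$. There is a deterministic MDP with $T$ classes, each visited at most once, such that:*

1. *Using $p$ in every class has sup-norm loss at most $\eta$.*
2. *Every skill set $(q_0,\dots,q_{T-1})$ with $\gamma F_\lambda(q_t,p)\ge1$ for all $t$ has sup-norm loss at least $\eta\psi(1-\gamma^T)$.*

*Proof.* **Construction.** A state is a triple $(t,z,w)$ with $0\le t<T$, $z\in\mathcal D^T$ and $w\in[0,1]$. Its class is $t$. We call $w$ the wealth. At this state, write $q=z_t$ and $F=F_\lambda(q,p)$, and put
$$b(a)=\frac{(q(a)/p(a))^\lambda}{F},\qquad w_a=\min\{1,\ wb(a)/\gamma\}.$$
Action $a$ leads to $(t+1,z,w_a)$, or ends the episode if $t=T-1$. In the latter case we still call $w_a$ the final wealth. Since $p\cdot b=1$,
$$c:=\sum_ap(a)\,(wb(a)-\gamma)_+=w-\gamma\sum_ap(a)w_a\in[0,1].\tag{3}$$
Let $a^*$ be the first action that maximizes $q(a)/p(a)$. Give $a^*$ the gap $\eta c/p(a^*)\le1$, and give the other actions gap $0$.

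**Part 1.** Under $p$ the expected gap is $\eta c$. By (3), its discounted sum telescopes to at most $\eta w\le\eta$.

**Part 2.** Start at $t=0$, $z=(q_0,\dots,q_{T-1})$ and $w=1$. At every step the agent then uses $q=z_t$. Its expected gap, divided by $\eta$, is
$$\frac{q(a^*)}{p(a^*)}\,c\ \ge\ \gamma\sum_aq(a)\Big(\frac{wb(a)}\gamma-1\Big)_+\ \ge\ \gamma\sum_aq(a)\Big[u\Big(\frac{wb(a)}\gamma\Big)-u(w_a)\Big].$$
The last step uses $u'\le1$ on $[1,\infty)$. Since $\lambda/\psi=\lambda-1$, we have $\sum_aq(a)b(a)^{1/\psi}=F^{1/\lambda}$. Hence
$$\gamma\sum_aq(a)\,u\big(wb(a)/\gamma\big)=(\gamma F)^{1/\lambda}u(w)\ge u(w).$$
The expected gap is thus at least $\eta[u(w)-\gamma\sum_aq(a)u(w_a)]$. Its discounted sum telescopes to at least $\eta(\psi-\gamma^T\psi)$. ∎

We need three further facts.

**Covering.** Let $K\subset\mathbb R^{k+1}$ be a Lipschitz image of a compact subset of $\mathbb R^k$. Then $N^{1/k}$ times the least radius of a covering of $K$ by $N$ Euclidean balls tends to $\theta_k\operatorname{vol}_k(K)^{1/k}$. This holds whether or not the centres must lie in $K$ (Anderson et al., 2022, Theorem 4). It applies to the images under $p\mapsto\sqrt p$ of $\mathcal D$ and of
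$$\mathcal D_\beta=\{p\in\mathcal D:\min_ap(a)\ge\beta\}.$$
The volume of the second image tends to $v_k$ as $\beta\to0$. Put $r=\theta_k(v_k/N)^{1/k}$.

**Expansion of $F_\lambda$.** Fix $\Lambda$ and let $1<\lambda\le\Lambda$. Taylor's formula reads
$$y^\lambda-1-\lambda(y-1)=\lambda(\lambda-1)(y-1)^2\int_0^1(1-v)(1-v+vy)^{\lambda-2}\,dv.$$
For $0\le y\le2$, the integrand is at most $(1-v+vy)^{\lambda-1}\le2^\Lambda$. As $y\to1$, the integral tends to $1/2$ uniformly in $\lambda$. Substituting $y=q(a)/p(a)$ and averaging under $p$ gives
$$F_\lambda(q,p)-1\le2^\Lambda\lambda(\lambda-1)\|q-p\|_p^2\qquad\text{if }q\le2p,\tag{4}$$
$$F_\lambda(q,p)-1=(2+o(1))\,\lambda(\lambda-1)\,h^2(p,q)\qquad\text{as }h(p,q)\to0.\tag{5}$$
In (5) we used $\|q-p\|_p^2=(4+o(1))h^2(p,q)$. For fixed $\beta>0$, it is uniform over $p\in\mathcal D_\beta$ and $\lambda\in(1,\Lambda]$.

**Properties of $\Psi$.** If $\lambda>1$ and $\lambda(\lambda-1)=1/x$, then $(\psi-1)^2/\psi=x$, so $\psi=\Psi(x)$. The function $\Psi$ is increasing, and $\Psi(cx)\le c\Psi(x)$ for $c\ge1$. Also, $\log\Psi(x)=2\operatorname{arsinh}(\sqrt x/2)$ is uniformly continuous on $[0,\infty)$.

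*Proof of Theorem 1.* Put $x=2r^2(H-1)$. This differs from $\kappa_kHN^{-2/k}$ by $2r^2\to0$, so it suffices to show that the price is $(1+o(1))\Psi(x)$. Note that $1/\gamma=1+1/(H-1)$. Fix $\varepsilon\in(0,1/2)$ and set $\Lambda=1+8/\varepsilon$. Below, the threshold for "large $N$" depends only on $k$ and $\varepsilon$.

**Upper bound.** Let $x'=\max\{(1+\varepsilon)^3x,\varepsilon\}$, and define $\lambda\in(1,\Lambda]$ by $\lambda(\lambda-1)=1/x'$. For large $N$, we build a library of at most $N$ skills in which every $p\in\mathcal D$ has a replacement $q$ with
$$q\le(1+\varepsilon)p,\qquad F_\lambda(q,p)-1\le2(1+\varepsilon)^3\lambda(\lambda-1)r^2.\tag{6}$$

Choose $D=D(k,\varepsilon)$ so that $n=\lceil DN^{1/k}\rceil$ satisfies $2^\Lambda B/n^2\le2r^2$. Let $\beta<1/(k+1)$. Replace each $p\notin\mathcal D_\beta$ by the outcome of Algorithm 1 that always rounds down. By Lemma 1 and (4), this satisfies (6) for large $N$. Each such outcome has a coordinate other than $a^\circ$ in $G_n\cap[0,\beta)$, so there are at most
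$$(k+1)\,k\,(n\beta^{1/4}+1)(n+1)^{k-1}$$
of them. Fix $\beta=\beta(k,\varepsilon)>0$ so small that this is at most $\varepsilon N/(1+\varepsilon)$ for large $N$.

Add $\lfloor N/(1+\varepsilon)\rfloor$ skills that cover $\mathcal D$ optimally in the metric $h$. Their covering radius is at most $(1+o(1))(1+\varepsilon)r$. Replace each $p\in\mathcal D_\beta$ by the nearest of them. Since $p\ge\beta$ and $r\to0$, the first inequality of (6) holds for large $N$. The second follows from (5).

By the choice of $\lambda$, (6) implies $F_\lambda(q,p)\le1+1/(H-1)=1/\gamma$. Lemma 2 now gives
$$\Pi_{\rm unif}\le(1+\varepsilon)\Psi(x')\le(1+\varepsilon)^4\,\Psi(\varepsilon)\,\Psi(x).$$

**Lower bound.** If $x\le\varepsilon$, then $\Pi_{\rm unif}\ge1\ge\Psi(x)/\Psi(\varepsilon)$. Otherwise let $x'=(1-\varepsilon)^3x$, and define $\lambda\in(1,\Lambda]$ by $\lambda(\lambda-1)=1/x'$.

By the covering theorem, we can fix $\beta>0$ such that, for large $N$, any $N$ skills leave some point of $\mathcal D_\beta$ at distance at least $(1-\varepsilon/2)r$ from all of them. Let $p^1,\dots,p^J\in\mathcal D_\beta$ be a finite $(\varepsilon r/2)$-net of $\mathcal D_\beta$. Let $M$ be the disjoint union of the MDPs of Lemma 3 for $p^1,\dots,p^J$, all with $\eta=\beta$ and a common terminal state. It is deterministic and has residence time $1$. The skill set that uses $p^j$ throughout component $j$ has loss at most $\beta$.

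Let $\Sigma'$ have at most $N$ distinct skills. Some $p^j$ is at distance at least $(1-\varepsilon)r$ from every skill $q$ of $\Sigma'$. For each such $q$, choose $\tilde q$ on the segment from $p^j$ to $q$ with $h(p^j,\tilde q)=(1-\varepsilon)r$. The function $F_\lambda(\cdot,p^j)$ is convex and is minimized at $p^j$. So by (5), for large $N$,
$$F_\lambda(q,p^j)\ge F_\lambda(\tilde q,p^j)\ge1+2(1-\varepsilon)^3\lambda(\lambda-1)r^2=1/\gamma.$$
Lemma 3, applied to component $j$, gives $\|L^{\Sigma'}\|_\infty\ge\beta\,\Psi(x')(1-\gamma^T)$. Since $T$ is arbitrary,
$$\Pi_{\rm unif}\ge\Psi(x')\ge(1-\varepsilon)^3\Psi(x).$$
Letting $\varepsilon\to0$ in both bounds proves the theorem. ∎

### A.3 Proof of Theorem 2

Lemma 4 is used for the upper bound and Lemma 5 for the lower bound.

**Lemma 4.** *Let $\|L^\Sigma\|_\infty\le\eta$, and let $p_t$ denote the action distribution of $\Sigma$ at $s_t$. Suppose that a history-dependent policy $\pi$ draws $a_t$ from $q_t\le\rho p_t$. Then, for every $\nu$,*
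$$L^\pi(\nu)\le\rho\eta\Big(2+10\,\mathbb E^\pi\sum_t\gamma^th^2(p_t,q_t)\Big).$$

*Proof.* We may assume $\eta>0$. Define $w$, $f$ and $c$ as in the proof of Lemma 2. Let $U(w)=2w-w^2/2$. On $[0,1]$ this function is concave, with $U(0)=0$, $U\le2$ and $1\le U'\le2$.

Fix a history and drop the index $t$. Put $\bar f=p\cdot f$, $d=f-\bar f$, $v=(q\cdot d^2)^{1/2}$ and $h=h(p,q)$. Then $p\cdot d=0$ and $|d|\le1$. The identity
$$q-p=2\sqrt q\,(\sqrt q-\sqrt p)-(\sqrt q-\sqrt p)^2$$
and the Cauchy–Schwarz inequality give $|q\cdot d|\le2hv+h^2$. Therefore
$$q\cdot U(f)=U(\bar f)+U'(\bar f)\,q\cdot d-\frac{v^2}2\le U(\bar f)+4hv+2h^2-\frac{v^2}2\le U(\bar f)+10h^2.$$
Moreover,
$$c=w-\gamma\bar f\le U(w)-U(\gamma\bar f)\le U(w)-\gamma U(\bar f).$$
With Jensen's inequality, these two displays give
$$c(s_t)\le U(w(s_t))-\gamma\,\mathbb E^\pi[U(w(s_{t+1}))\mid\text{history}]+10h^2(p_t,q_t).$$
Sum with weights $\gamma^t$, and use $q_t\cdot\Delta(s_t,\cdot)\le\rho\eta\,c(s_t)$ and (1). ∎

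**Lemma 5.** *Let $\beta=1/(2k+2)$. There is $\alpha=\alpha(k)\in(0,1]$ with the following property. For every $p\in\mathcal D_\beta$ and integer $\ell\ge1$, there is $\phi:A^{2\ell}\to[-1,1]$ such that, for independent identically distributed actions,*
$$\mathbb E_p\phi=0,\qquad\mathbb E_q\phi\ge\alpha\min\{1,\ \ell\|q-p\|_\infty^2\}\quad\text{for all }q\in\mathcal D.$$

*Proof.* Fix an action $a$. Let $j_a$ be a mode of $\mathrm{Bin}(\ell-1,p(a))$, so that $|j_a-(\ell-1)p(a)|\le1$. Put $\Phi_a(y)=\Pr[\mathrm{Bin}(\ell,y)>j_a]$. Then
$$\Phi_a'(y)=\ell\,\Pr[\mathrm{Bin}(\ell-1,y)=j_a].$$
By Chebyshev's inequality, at most $3\sqrt\ell$ integers carry at least $3/4$ of the mass of $\mathrm{Bin}(\ell-1,p(a))$. Hence $\Phi_a'(p(a))\ge\sqrt\ell/4$. On the interval $|y-p(a)|\le\beta/(2\sqrt\ell)$,
$$|(\log\Phi_a')'(y)|=\frac{|j_a-(\ell-1)y|}{y(1-y)}\le\frac{8\sqrt\ell}\beta,$$
so $\Phi_a'\ge e^{-4}\sqrt\ell/4$ there. Since $\Phi_a$ is increasing,
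$$|\Phi_a(q(a))-\Phi_a(p(a))|\ge\frac{e^{-4}\beta}8\min\{1,\ \sqrt\ell\,|q(a)-p(a)|\}.$$

For a block of $\ell$ actions, let $\chi_a=\mathbb I\{a\text{ occurs more than }j_a\text{ times}\}-\Phi_a(p(a))$. Define
$$\phi=\frac1{k+1}\sum_a\chi_a(\text{first block})\,\chi_a(\text{second block}).$$
The two blocks are independent, so
$$\mathbb E_q\phi=\frac1{k+1}\sum_a\big(\Phi_a(q(a))-\Phi_a(p(a))\big)^2.$$
Both claims follow. ∎

*Proof of Theorem 2.* Implied constants depend only on $k$.

**Upper bound.** Let $\eta=\|L^\Sigma\|_\infty$, and let $n$ be the largest integer with $(k+1)(n+1)^k\le N$.

If $n<30k(k+1)$, then $N=O(1)$. Replace each skill by a most likely action. This uses at most $k+1$ skills, and Lemma 4 with $\rho=k+1$ and $h^2\le2$ gives loss $O(\eta H)$, as required.

Otherwise $n=\Theta(N^{1/k})$, and we run Algorithm 1. By Lemmas 1 and 4, every outcome has loss $O(\eta(1+H/n^2))$. It remains to show that the expected loss from $\nu$ is $O(\eta(1+\tau H/n^4))$, since some outcome then satisfies both bounds.

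Draw the rounded skills $q_1,\dots,q_m$ and run them from $\nu$. Let $\mathcal H_t=(s_0,a_0,\dots,s_t)$ and $X_i(t)=\mathbb E[q_i\mid\mathcal H_t]$. Given $\mathcal H_t$ with $s_t\in\mathcal P_i$, the next action has law $X_i(t)\le16p_i$. So the expected loss is the loss of a history-dependent policy to which Lemma 4 applies.

Put $Z_i(t)=\|X_i(t)-\bar p_i\|_{p_i}^2$. By Lemma 1, $X_i(t)$ vanishes outside the support of $\bar p_i$, and $\bar p_i\ge p_i$ on that support. Hence
$$h^2(p_i,X_i(t))\le2h^2(\bar p_i,X_i(t))+2h^2(p_i,\bar p_i)\le2Z_i(t)+4k/n^4.\tag{7}$$

*The posterior mean moves slowly.* The likelihood of a history factorizes over classes. The $q_i$ are therefore independent given $\mathcal H_t$, and the martingale $X_i$ moves only after a step in $\mathcal P_i$. Consider such a step, and take all moments conditionally on $\mathcal H_t$. If action $a$ is observed, Bayes' rule gives
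$$X_i(t+1)-X_i(t)=\frac{\operatorname{Cov}(q_i,\,q_i(a))}{X_i(t)(a)}.$$
Let $\sigma^2=\sum_a\operatorname{Var}(q_i(a))/p_i(a)$. This is at most the conditional mean of $\|q_i-p_i\|_{p_i}^2$, so $\sigma^2\le B/n^2$. By Cauchy–Schwarz,
$$\|\operatorname{Cov}(q_i,q_i(a))\|_{p_i}^2\le\sigma^2\operatorname{Var}(q_i(a)).$$
Every action that can occur has $X_i(t)(a)\ge p_i(a)/16$. Summing over these actions,
$$\mathbb E\big[\|X_i(t+1)-X_i(t)\|_{p_i}^2\,\big|\,\mathcal H_t\big]\le\sigma^2\sum_a\frac{\operatorname{Var}(q_i(a))}{X_i(t)(a)}\le16\sigma^4\le\frac{16B^2}{n^4}.$$
At most one $X_i$ moves at each step, and $Z_i(0)=0$. Let $Z_i^*(t)=\max_{j\le t}Z_i(j)$. Doob's $L^2$ inequality and the orthogonality of martingale increments give
$$\sum_i\mathbb EZ_i^*(t)\le4\sum_i\mathbb EZ_i(t)\le64B^2t/n^4.\tag{8}$$

*Using the residence time.* Write $Z_i^*(t)$ as the sum of its nonnegative increments. For the increment at time $j$, condition on $\mathcal H_j$ and on all the rounded skills, and apply Definition 2. This gives
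$$\begin{aligned}
\mathbb E\sum_t\gamma^t\,\mathbb I\{s_t\in\mathcal P_i\}Z_i(t)
&\le\mathbb E\sum_{j\ge1}\big(Z_i^*(j)-Z_i^*(j-1)\big)\sum_{t\ge j}\gamma^t\,\mathbb I\{s_t\in\mathcal P_i\}\\
&\le\tau\sum_{j\ge1}\gamma^j\,\mathbb E\big[Z_i^*(j)-Z_i^*(j-1)\big]\\
&=\tau(1-\gamma)\sum_{j\ge1}\gamma^j\,\mathbb EZ_i^*(j).
\end{aligned}$$
By (8), the sum of this over $i$ is at most $64B^2\tau H/n^4$. Together with (7) and Lemma 4, this proves the upper bound.

**Lower bound.** Take $\beta$ and $\alpha$ from Lemma 5. The set $\mathcal D_\beta$ is a $k$-dimensional simplex. For some $\delta=\Theta(N^{-1/k})$ with $\delta\le1$, it therefore contains $2N$ points $p^1,\dots,p^{2N}$ at pairwise sup-distance greater than $2\delta$. Put
$$\ell=\min\{\lfloor\tau/2\rfloor,\lfloor\delta^{-2}\rfloor\},\qquad b=\frac{\alpha\ell\delta^2}2\le\frac12,\qquad T=\Big\lfloor\frac H{2\ell+1}\Big\rfloor.$$
Since $\ell\ge\min\{\tau,\delta^{-2}\}/4$ and $\Pi_{\rm start}\ge1$, it suffices to prove $\Pi_{\rm start}=\Omega(H\ell\delta^4)$. If $T=0$, then $H\ell\delta^4\le3\ell^2\delta^4\le3$ and we are done. So assume $T\ge1$, which gives $T\ge H/(6\ell)$.

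*Construction.* The MDP has $2N$ branches, and $\nu$ selects one uniformly. Branch $j$ starts with wealth $w=1$ and ends after $T$ rounds. Each round has two phases, and each phase of each round of each branch is a separate class.

1. *Test.* The agent takes $2\ell$ actions with gap $0$, and the state records them. Let $\phi$ be the statistic of Lemma 5 for $p^j$, and let $y=w(1+b\phi)$. The wealth becomes $w'=\min\{1,y\}$. The *excess* is $e=(y-1)_+\le1/2$.
2. *Toll.* The next state holds $w'$, $e$ and a uniformly random action. This action has gap $e$, and the others have gap $0$. Every skill therefore pays $e/(k+1)$ in expectation.

The residence time is at most $2\ell\le\tau$.

*The original skills.* Let $\Sigma$ use $p^j$ throughout branch $j$. Then $\mathbb E[w'+e\mid w]=w$. So the expected total of all future excesses is at most $1$ from the start of any round, and at most $3/2$ from any state. Thus $\|L^\Sigma\|_\infty\le3/2$.

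*Any $N$ skills.* Let $\#\Sigma'\le N$. Each skill is within sup-distance $\delta$ of at most one $p^j$. In at least half of the branches, $p^j$ is therefore farther than $\delta$ from every skill of $\Sigma'$. In every round of such a branch, Lemma 5 gives $\mathbb E\phi\ge2b$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\mathbb E\log(1+b\phi)\ge b^2.$$
Also,
$$e\ge\log y-\log w'=\log(1+b\phi)+\log w-\log w'.$$
The initial wealth is $1$ and the final wealth is at most $1$. Summing over rounds shows that the expected total excess is at least $Tb^2$. All tolls occur before time $H$, and $\gamma^H\ge1/4$ for $H\ge2$. Hence
$$L^{\Sigma'}(\nu)\ge\frac{Tb^2}{8(k+1)}\ge\frac{\alpha^2}{192(k+1)}\,H\ell\delta^4.$$
Dividing by $3/2$ completes the proof. ∎
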